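# How Much Must Softening Know About the Flaws? The Exponent 3/4 for Tree-Structured Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softening scores an example by its expected classification when the components of a tree-structured theory are deleted independently at random. Flaws need not be independent, and a natural refinement is to supply the probability that each pair, triple or larger set of components is flawed together. We determine how large these sets must be in the worst case. For tree-structured theories with at most $k$ flaws, each repaired by a deletion, the answer is $k^{3/4\pm o(1)}$, however large or deep the theories may be.

For the lower bound we construct a negation-free tree-structured theory and two distributions on sets of at most $k$ flaws. They agree on every set of up to $k^{3/4-o(1)}$ components, yet one example is always positive under the first and always negative under the second. For the upper bound we show that sets of size $k^{3/4+o(1)}$ determine every expected classification to within any fixed error. Thus the largest threshold degree and the largest approximate degree of a read-once formula on inputs of Hamming weight at most $k$ are both $k^{3/4\pm o(1)}$.

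**Keywords:** flawed domain theories, softening, correlated flaws, read-once formulas, threshold degree

## 1. Introduction

A flawed domain theory can be used by repairing it (Ourston & Mooney, 1994; Koppel, Feldman, & Segre, 1994a) or by reading it differently. Argamon-Engelson, Koppel, and Walters (2000), building on Koppel, Feldman, and Segre (1994b), take the second course. They rank examples by a numerical degree of provedness and learn a cutoff. Their Lemma 1 explains the score: in a tree-structured theory it is the expected classification when each soft component is deleted independently with probability $\epsilon$.

The same authors distinguish localized flaws from distributed ones, and leave the precise definition of the latter open. The distinction concerns which components tend to be flawed together, and independent deletion cannot express it. One might therefore improve softening by telling it about correlations among flaws. If there are at most $k$ flaws, then correlations of order $k$ describe their distribution completely. We ask how low an order will do, and show that order $k^{3/4+o(1)}$ always suffices for a tree-structured theory, while order $k^{3/4-o(1)}$ may leave the class of an example completely undetermined.

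By linear programming duality, this is a question about polynomials (see Bogdanov et al., 2016). The *approximate degree* of a Boolean function is the least degree of a polynomial within $1/3$ of it. Its *threshold degree* is the least degree of a polynomial that is positive where the function is 1 and negative where it is 0. On unrestricted inputs, a read-once formula with $N$ variables has approximate degree $\Theta(\sqrt N)$ (Reichardt, 2011; Aaronson et al., 2021). A large theory with few flaws leads instead to inputs of weight at most $k$.

The closest work on such inputs concerns Surjectivity, which is essentially one particular read-once formula, an AND of ORs. Up to logarithmic factors, its approximate degree is $k^{3/4}$ (Sherstov, 2018; Bun, Kothari, & Thaler, 2018), but its threshold degree is only $k^{1/2}$ (Bun & Thaler, 2019). Sherstov and Wu (2019) amplify threshold degree on low-weight inputs. By our calculation, one round of their method yields the exponent $2/3$ for read-once formulas. Their further rounds re-encode the input and lose the read-once property.

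We raise the threshold degree exponent to $3/4$. We also show that no read-once formula has a larger exponent, even for approximate degree. We know of no earlier upper bound of the form $k^{1-\Omega(1)}$ that covers all read-once formulas.

Section 2 defines softening with correlated flaws. Section 3 presents the lower bound and its consequence for learning from few examples. Section 4 presents the upper bound. The two appendices prove the theorems.

## 2. Softening with correlated flaws

### 2.1. *Theories as formulas*

We use the setting of Argamon-Engelson et al. (2000). A theory $\Gamma$ is an acyclic set of propositional clauses with negation-as-failure and a single root. It is *tree-structured* if no non-primitive proposition is used as an antecedent more than once. Each appearance of a primitive proposition counts as a separate component. A deleted antecedent is treated as true, and a deleted clause never fires.

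Let $y_c=1$ if component $c$ is flawed and must be deleted, and let $y_c=0$ otherwise. We write $|y|$ for the sum of the entries of $y$. Let $F_E(y)$ be the classification of example $E$ after the deletions. In the NAND form of the theory, a component with children $c_1,\dots,c_n$ has value
$$v_c=y_c\vee\neg(v_{c_1}\wedge\dots\wedge v_{c_n}),$$
and an appearance $c$ of a primitive proposition $P$ has value $y_c\vee E(P)$. So for tree-structured $\Gamma$, the function $F_E$ is a *read-once formula*: a formula over AND, OR, NOT and constants in which no variable occurs twice.

### 2.2. *The order of a softening*

A *flaw model* is a probability distribution $\mu$ on the vectors $y$. It is *$k$-bounded* if $|y|\le k$ with probability 1. The degree of provedness appropriate to $\mu$ is
$$u_\mu(E)=\mathrm{Exp}_{y\sim\mu}[F_E(y)].$$
Independent deletion outside a hardened set $H$ gives the original score $u^H_\epsilon$.

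The *statistics of order $d$* of $\mu$ are the numbers $\Pr[y_c=1\text{ for all }c\in T]$, for all sets $T$ of at most $d$ components. A *softening of order $d$* is any rule that computes a score from $\Gamma$, $E$ and these statistics. We place no limit on its running time. Giving each component its own deletion probability is a softening of order 1.

As an illustration, take the theory
$$\mathtt r\leftarrow \mathtt a,\mathtt b\qquad\qquad \mathtt r\leftarrow \mathtt c,\mathtt d$$
and an example in which all four antecedents are false. In one model the spurious antecedents are $\{\mathtt a,\mathtt b\}$ or $\{\mathtt c,\mathtt d\}$, with equal probability. In another they are $\{\mathtt a,\mathtt c\}$ or $\{\mathtt b,\mathtt d\}$. Each antecedent is flawed with probability $1/2$ in both. However, the example is certainly positive in the first model and certainly negative in the second. No softening of order 1 can serve both.

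From now on, $\Lambda(k)=2^{c(\log\log k)^2}=k^{o(1)}$, where $c$ is a sufficiently large absolute constant and $\log$ is to base 2.

## 3. The limits of low-order softening

### 3.1. *Flaw models that look alike*

The difficulty in the illustration persists to a very high order.

**Theorem 1.** *For every sufficiently large $k$ there are a negation-free tree-structured theory with at most $k^{3/2}$ components, an example $E$, and $k$-bounded flaw models $\mu_0,\mu_1$ with the same statistics of order $k^{3/4}/\Lambda(k)$, such that $u_{\mu_0}(E)=0$ and $u_{\mu_1}(E)=1$.*

A polynomial of degree at most $k^{3/4}/\Lambda(k)$ has the same expectation under both models. Hence the threshold degree of $F_E$ on inputs of weight at most $k$ exceeds this number.

### 3.2. *The idea of the construction*

We group the possible flaws into bins of size $m^2$, arranged so that the theory detects only whether each bin contains a flaw. Up to order about $m$, a bin that always contains a flaw can imitate a bin that is empty with constant probability. The imitation typically uses very few flaws. However, it leaves a constant probability of error, and Theorem 1 permits none.

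We therefore track two orders: one up to which the truth value is hidden with no error, and a higher one up to which it is hidden with constant error. Suppose their ratio is $r$. By combining $O(r\log r)$ copies of the construction, we raise the lower order by a factor $r$ and the higher by a factor $\sqrt r$. The ratio falls to $\sqrt r$, so the two orders meet after about $\log\log m$ rounds.

At that point about $m^2$ bins hide a truth value with no error up to order about $m^2$. A parity formula on top gives order about $m^3$ with about $m^4$ bins. Finally we remove the rare outcomes that have far more than $m^4$ flaws, without altering the statistics.

### 3.3. *Adding training examples*

Softening and rehardening also consult a small training set. This does not remove the obstacle.

**Corollary 1.** *Let $k'=\lfloor k/n\rfloor$ be sufficiently large. There are a negation-free tree-structured theory, examples $E_1,\dots,E_n$, and $2^n$ flaw models, all $k$-bounded, with the following properties.*

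1. *Under each model $\mu$, thresholding $u_\mu$ at $1/2$ classifies all $n$ examples correctly with certainty.*
2. *Suppose the model is chosen uniformly. Any learner given the theory, the statistics of order $k'^{3/4}/\Lambda(k')$ and the labels of $t$ of the examples has expected accuracy at most $\frac12+\frac t{2n}$ on the $n$ examples.*

**Proof:** Take $n$ disjoint copies of the theory of Theorem 1 for $k'$, with roots $\mathtt r_j$. Add clauses $\mathtt r\leftarrow\mathtt s_j,\mathtt r_j$, where the $\mathtt s_j$ are new primitives. Let $E_j$ agree with $E$ on every copy and make $\mathtt s_j$ the only true new primitive. For $b\in\{0,1\}^n$, use the model $\mu_{b_1}\otimes\dots\otimes\mu_{b_n}$. Then $E_j$ has class $b_j$ with certainty. The statistics do not depend on $b$, so every unseen label is a fair coin independent of the learner's information. □

## 4. A softening of nearly optimal order

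The exponent in Theorem 1 cannot be increased by using larger or deeper theories, or by allowing negation.

**Theorem 2.** *Let $k$ be sufficiently large and $0<\delta\le1/3$. For every read-once formula $F$ there is a polynomial $p$ of degree at most $k^{3/4}\Lambda(k)\log(1/\delta)$ such that $|p(y)-F(y)|\le\delta$ for all Boolean $y$ with $|y|\le k$.*

Apply this to $F_E$ and replace each monomial of $p$ by the corresponding statistic. The result is a softening of order $k^{3/4}\Lambda(k)\log(1/\delta)$. For every tree-structured theory and every $k$-bounded model $\mu$, its score is within $\delta$ of $u_\mu(E)$.

The proof samples some of the flaws. The sample cuts the tree into regions that are likely to contain few flaws each, and we approximate each region recursively. The approximating polynomials may be enormous on a region that holds too many flaws. We damp them until this growth is outweighed by the improbability that the sample misses all those flaws.

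Tree structure is essential. With shared propositions, a theory of size $O(k)$ can compute the parity of $k$ possible flaws. The uniform distributions on even and on odd sets of these flaws agree up to order $k-1$.

## 5. Conclusions

In a tree-structured theory with at most $k$ flaws, the expected classification depends, in the worst case, on correlations of order $k^{3/4\pm o(1)}$. In particular, no refinement of softening by correlations of fixed order is valid for all flaw models.

These results concern the information that a score needs, and they treat only flaws repaired by deletion. Theorem 2 does not provide a fast algorithm, and Theorem 1 does not say that naturally occurring flaws are hard. It remains open whether the factor $\Lambda(k)$ can be removed from either theorem.

## Appendix A: Proof of the lower bound

Both appendices use the following estimate. Inequalities between vectors are coordinatewise.

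**Lemma 1.** *If $p$ has degree at most $d$ and $x^\circ\le x$ are integer vectors, then there is an integer vector $z$ with $x^\circ\le z\le x$ and $|z-x^\circ|\le d$ such that*
$$|p(x)|\le(1+2|x-x^\circ|)^d\,|p(z)|.$$

**Proof:** Put $v=x-x^\circ$. Newton's formula gives
$$p(x)=\sum_{a\le v,\ |a|\le d}\Delta^ap(x^\circ)\prod_i\binom{v_i}{a_i}.$$
Each difference is at most $2^{|a|}\max_z|p(z)|$ in absolute value. The products with $|a|=j$ sum to $\binom{|v|}{j}\le|v|^j$. □

### A.1. *Measures and bins*

All measures below have finite support in $\mathbb N^n$. For signed measures, write $\sigma\equiv_d\tau$ if every polynomial of degree less than $d$ has the same integral under both. This relation is preserved by linear combinations and by tensor products.

We also use a composition rule. If $\sigma_0\equiv_d\sigma_1$, and $\pi\equiv_r\pi'$ on $\{0,1\}^n$, then
$$\sum_z\pi(z)\bigotimes_i\sigma_{z_i}\ \equiv_{rd}\ \sum_z\pi'(z)\bigotimes_i\sigma_{z_i}.\tag{1}$$
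Indeed, a monomial of degree less than $rd$ has degree at least $d$ in fewer than $r$ blocks. Its integral under $\bigotimes_i\sigma_{z_i}$ therefore depends on fewer than $r$ of the $z_i$.

The next lemma is a version of the dual polynomial for OR (Špalek, 2008; Bun et al., 2018).

**Lemma 2.** *There is an absolute constant $K$ such that, for every integer $m\ge2$, some signed measure $\psi_m$ on $\{0,\dots,m^2\}$ satisfies $\psi_m\equiv_m0$, $\psi_m(0)=1$, and $|\psi_m(t)|\le Kt^{-2}e^{-t/(2m)}$ for $t\ge1$.*

**Proof:** Let $X=\{0,2,3\}\cup\{1^2,\dots,m^2\}$. On $X$, let $\psi_m(t)$ be proportional to $\prod_{s\in X\setminus\{t\}}(t-s)^{-1}$, scaled so that $\psi_m(0)=1$. This is a divided difference on $m+3$ points, so $\psi_m\equiv_m0$. For $t=i^2\ge1$,
$$|\psi_m(t)|=\frac{12}{|(t-2)(t-3)|}\cdot\frac{m!^2}{(m-i)!\,(m+i)!}.$$
The last factor equals $\prod_{j=1}^i\bigl(1-\frac{2j-1}{m+j}\bigr)\le e^{-t/(2m)}$. For $t\in\{2,3\}$ we have $|\psi_m(t)|=(6/t)\prod_{j=1}^m|1-t/j^2|^{-1}$. This is bounded, because the infinite product converges to a nonzero limit. □

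Fix $m\ge4$. A *bin* is a group of $m^2$ flaw variables, and $x_i$ denotes the number of flaws in bin $i$. A *bin formula* is a read-once formula in the bits $[x_i>0]$. Its *size* is its number of bins.

Let $w(t)=t^{-2}e^{-t/(2m)}$ on $\{1,\dots,m^2\}$, and let $W=2K\sum_tw(t)\le4K$. Let $\alpha_0$ be the point mass at 0, and put
$$\beta_0=\frac{2Kw}{W},\qquad \gamma_0=\frac{2Kw+\psi_m-\alpha_0}{W-1}.$$
The numerator of $\gamma_0$ lies between $Kw$ and $3Kw$ and has mass $W-1$. So both are probability distributions, and
$$\beta_0\equiv_m\tfrac1W\alpha_0+\bigl(1-\tfrac1W\bigr)\gamma_0.\tag{2}$$
Call a measure *admissible* if it is a nonnegative combination of products of $\alpha_0$, $\beta_0$ and $\gamma_0$. A bin formula is constant on the support of each such product.

### A.2. *Removing the error*

**Definition 1.** Let $d,r$ be positive integers and $0<\rho<1$. A *$(d,r,\rho)$-gadget* is a bin formula $g$ together with admissible probability distributions $\alpha$, supported on $g=0$, and $\beta,\gamma$, supported on $g=1$, such that
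$$\alpha\equiv_d\beta\qquad\text{and}\qquad\beta\equiv_{rd}\rho\alpha+(1-\rho)\gamma.$$

The two relations imply $\gamma\equiv_d\alpha$. By (2), a single bin is a $(1,m,1/W)$-gadget. Tracking two degrees in this way follows Sherstov (2014), and combining a function with its negation to raise threshold degree appears in Sherstov (2015). What we add is the recursion of Lemma 4, which closes the gap between the two degrees.

**Lemma 3.** *A $(d,r,\rho)$-gadget of size $s$ yields a $(d,r,\frac12)$-gadget of size $\lceil1/\rho\rceil s$.*

**Proof:** Take the conjunction of $\ell=\lceil1/\rho\rceil$ copies. Expanding the product gives
$$\beta^{\otimes\ell}\equiv_{rd}\rho'\alpha'+(1-\rho')\gamma^{\otimes\ell},\qquad\rho'=1-(1-\rho)^\ell\ge\tfrac12 .$$
Here $\alpha'$ is a mixture of products of $\alpha$ and $\gamma$, each with at least one factor $\alpha$. So the conjunction is false on $\alpha'$, and $\alpha'\equiv_d\beta^{\otimes\ell}$. Mixing the displayed relation with the identity $\beta^{\otimes\ell}=\beta^{\otimes\ell}$ lowers the coefficient of $\alpha'$ to exactly $1/2$. □

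**Lemma 4.** *For $r\ge2$, a $(d,r,\frac12)$-gadget of size $s$ yields an $(rd,\lceil\sqrt r\,\rceil,\frac12)$-gadget of size $O(sr\log r)$.*

**Proof:** Let $(g,\alpha,\beta,\gamma)$ be the given gadget. Put
$$q=\lceil\sqrt r\,\rceil,\qquad a=100r,\qquad \ell=\lceil\log(2a)\rceil,\qquad\delta=2^{-\ell}\le\frac1{2a}.$$
Using a fresh copy of $g$ at every occurrence, define
$$G=\bigvee_{i=1}^a\bigl(\underbrace{g\wedge\dots\wedge g}_{\ell}\wedge\neg g\bigr),\qquad G'=\bigvee_{i=1}^a\neg g.$$
We make $G\vee G'$ an $(rd,q,\rho)$-gadget with $\rho$ bounded below by an absolute constant. Lemma 3 then finishes the proof.

*Step 1: one term of $G$.* Let $\bar\alpha$ be the uniform mixture of the $\ell$-fold products of $\alpha$ and $\gamma$ other than $\gamma^{\otimes\ell}$. Define
$$A=\bar\alpha\otimes\alpha,\quad B_1=\beta^{\otimes\ell}\otimes\alpha,\quad C=\gamma^{\otimes\ell}\otimes\alpha,\quad Z=\gamma^{\otimes\ell}\otimes\beta,\quad Z'=\gamma^{\otimes\ell}\otimes\gamma,$$
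and $B_0=(1-\delta)A+\delta C$. The term is true on $B_1$ and $C$, and false on $A$, $Z$ and $Z'$. All six distributions are equivalent under $\equiv_d$, and
$$B_1\equiv_{rd}B_0,\qquad 2Z\equiv_{rd}C+Z'.\tag{3}$$

*Step 2: a random set of terms.* There is a distribution $\pi$ on subsets $L\subseteq\{1,\dots,a\}$ whose indicator bits are $r$-wise independent and unbiased, and for which $|L|\ge a/4$ always holds.

To see this, greedily choose $v_1,\dots,v_a\in\mathbb F_2^{9r}$ so that any $r$ of them are linearly independent. This is possible since $\sum_{i\le r}\binom ai\le(100e)^r<2^{9r}$. For fixed $b\in\mathbb F_2^a$ and uniform $\xi$, the bits $\langle v_i,\xi\rangle+b_i$ are $r$-wise independent and unbiased. For fixed $\xi$ and uniform $b$, Hoeffding's inequality shows that fewer than $a/4$ of them equal 1 with probability at most $e^{-a/8}$. Since $2^{9r}e^{-a/8}<1$, some $b$ works for every $\xi$.

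Write $[X,Y]_L$ for the $a$-fold product with factor $X$ at the positions in $L$ and factor $Y$ elsewhere. By (1), whenever $X\equiv_dY$,
$$\mathrm{Exp}_{L\sim\pi}[X,Y]_L\equiv_{rd}\Bigl(\frac{X+Y}2\Bigr)^{\otimes a}.\tag{4}$$

*Step 3: the relation of order $qrd$.* Fix $L$ in the support of $\pi$, so that $|L|\ge q^2$. On $\{0,1\}^L$ define $\Psi(z)=\psi_q(|z|)/\binom{|L|}{|z|}$. The average of a monomial of degree $j$ over the vectors of weight $t$ is a polynomial in $t$ of degree at most $j$. Hence $\Psi\equiv_q0$.

The positive and negative parts of $\Psi$ have a common mass $V$, which does not depend on $L$ and satisfies $1\le V\le K+1$. Normalize them to distributions $\kappa^+\equiv_q\kappa^-$. Then $\kappa^+(0)=1/V$ and $\kappa^-(0)=0$.

Define $\beta_L$ by drawing $z\sim\kappa^-$, using $B_{z_i}$ for each term $i\in L$, and using $Z$ for the other terms. Put
$$\alpha^*=\mathrm{Exp}_{L\sim\pi}[A,Z]_L,\qquad\beta^*=\mathrm{Exp}_{L\sim\pi}\,\beta_L .$$
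Then $G=0$ on $\alpha^*$ and $G=1$ on $\beta^*$.

By (1) and (3), replacing $\kappa^-$ with $\kappa^+$ preserves $\beta_L$ under $\equiv_{qrd}$. Make this replacement and expand every factor $B_0$. One resulting summand is $V^{-1}(1-\delta)^{|L|}[A,Z]_L$. Every other summand has a factor $B_1$ or $C$, and so is supported on $G=1$. Since $(1-\delta)^{|L|}\ge1/2$, mixing with $\beta_L$ itself makes the coefficient of $[A,Z]_L$ exactly $1/(2V)$. Averaging over $L$ gives
$$\beta^*\equiv_{qrd}\frac{\alpha^*}{2V}+\gamma^*,\tag{5}$$
where $\gamma^*$ is an admissible measure supported on $G=1$.

*Step 4: the relation of order $rd$.* By (3) and (4),
$$\alpha^*\equiv_{rd}\Bigl(\frac{A+Z}2\Bigr)^{\otimes a},\qquad\beta^*\equiv_{rd}\Bigl(\frac{B_0+Z}2\Bigr)^{\otimes a}.$$
The second relation in (3) also gives
$$(1+2\delta)(A+Z)\equiv_{rd}(B_0+Z)+3\delta A+\delta Z'.$$
Halve both sides and take $a$-th tensor powers. With $M=(1+2\delta)^a\le e$, we obtain
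$$M\alpha^*\equiv_{rd}\beta^*+\tau,\tag{6}$$
where $\tau$ is admissible and has mass $M-1$.

*Step 5: making the formula true on $\tau$.* On the bins of $G'$, let $\sigma_0=\beta^{\otimes a}$ and $\sigma_1=\mathrm{Exp}_{L\sim\pi}[\alpha,\gamma]_L$. Then $G'=0$ on $\sigma_0$ and $G'=1$ on $\sigma_1$. By (4) and Definition 1, $\sigma_0\equiv_{rd}\sigma_1$. Define
$$\alpha'=\alpha^*\otimes\sigma_0,\qquad\beta'=\frac{\beta^*\otimes\sigma_0+\tau\otimes\sigma_1}{M}.$$
The formula $G\vee G'$ is false on $\alpha'$ and true on $\beta'$. By (6), $\alpha'\equiv_{rd}\beta'$. By (5),
$$\beta'\equiv_{qrd}\rho\alpha'+\frac{\gamma^*\otimes\sigma_0+\tau\otimes\sigma_1}{M},\qquad\rho=\frac1{2VM}\ge\frac1{2e(K+1)}.$$
The last measure is admissible, has mass $1-\rho$, and is supported on $G\vee G'=1$. □

### A.3. *Bounding the number of flaws*

Moving mass away from heavy inputs is an idea of Bun and Thaler (2017). Sherstov and Wu (2019) showed how to do so within the support of a product distribution. We prove the form needed here.

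**Lemma 5.** *There is an absolute constant $c_1$ such that the following holds. Let $\nu$ be a product of $S$ factors from $\{\alpha_0,\beta_0,\gamma_0\}$, let $D\ge1$ be an integer, and let $k\ge c_1(S+mD)\ln(2Sm)$. Then there is a probability distribution $\nu'\equiv_D\nu$ supported on $\{x\in\operatorname{supp}\nu:|x|\le k\}$.*

**Proof:** Ignore the coordinates with factor $\alpha_0$, which are identically zero. Each remaining factor $\nu_i$ has support $\{1,\dots,m^2\}$ and is proportional to $w$ to within a factor of 3. So on this support,
$$\frac{\nu_i(t)}{\nu_i(1)}\le\frac{3e^{-(t-1)/(2m)}}{t^2},\qquad\frac{\nu_i(t+1)}{\nu_i(t)}\ge\frac1{20}.\tag{7}$$
Call $x\in\operatorname{supp}\nu$ *light* if $|x|\le k$ and *heavy* otherwise. We show that every $p$ of degree less than $D$ satisfies
$$\sum_{x\text{ heavy}}\nu(x)|p(x)|\le\sum_{z\text{ light}}\nu(z)|p(z)|.\tag{8}$$
This suffices. By (8), any such $p$ that is nonnegative on the light points has nonnegative integral. By Farkas' lemma, integration of these polynomials is then a nonnegative combination of evaluations at light points. Taking $p=1$ shows that the coefficients sum to 1.

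Let $x$ be heavy, and sort its entries in decreasing order. Let $n$ be the largest rank whose entry exceeds $40S/n$, with $n=0$ if there is none. Obtain $x^\circ$ by resetting the first $n$ entries to 1. The entry in position $i$ is now at most $40S/i$, so $|x^\circ|\le40S(1+\ln S)\le k/2$. Thus $v=x-x^\circ$ has $|v|>k/2$. It has exactly $n\ge1$ nonzero entries, each satisfying $v_i+1>40S/n$.

Lemma 1 provides a point $z$ between $x^\circ$ and $x$ with $|z-x^\circ|\le D$ and $|p(x)|\le(3Sm^2)^D|p(z)|$. This point is light, because $D\le k/2$. By (7),
$$\nu(x)|p(x)|\le(60Sm^2)^De^{-k/(4m)}\Bigl(\prod_{i:v_i>0}\frac3{(v_i+1)^2}\Bigr)\nu(z)|p(z)|.$$
A given pair $(v,z)$ arises from at most $(S+1)^D$ points $x$. Since $\sum_{t>u}t^{-2}\le2/u$ for $u\ge1$, the sum of the bracketed product over all possible $v$ is at most
$$\sum_{n\ge1}\binom Sn\Bigl(\frac{6n}{40S}\Bigr)^n\le\sum_{n\ge1}\Bigl(\frac{3e}{20}\Bigr)^n<1.$$
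So the left side of (8) is at most $(120S^2m^2)^De^{-k/(4m)}$ times the right side. This factor is at most 1 when $c_1$ is large enough. □

**Proof of Theorem 1:** Let $J=\lceil\log\log m\rceil$ and $r_j=\lceil m^{2^{-j}}\rceil$, so that $r_j\ge2$ and $r_{j+1}=\lceil\sqrt{r_j}\,\rceil$. Start from a single bin, apply Lemma 3, and then apply Lemma 4 $J$ times. We obtain a bin formula $g$ and admissible distributions $\alpha\equiv_d\beta$, supported on $g=0$ and $g=1$ respectively, where $d=r_0\cdots r_{J-1}$. Since $m^{2^{-J}}\le2$,
$$m^2/4\le d\le2^Jm^2.$$
The size of $g$ is $d\cdot O(\log m)^J=m^22^{O(J^2)}$.

Let $n$ be a power of 2 with $m\le n<2m$. Recursive use of $a\oplus b=(a\wedge\neg b)\vee(\neg a\wedge b)$ gives a formula for the parity of $z_1,\dots,z_n$ in which each variable occurs $n$ times. Replace every occurrence by a fresh copy of $g$. The result is a bin formula $\Phi$ of size $S=m^42^{O(J^2)}$.

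For $b\in\{0,1\}$, define $\nu_b$ as follows. Draw $z$ uniformly among the vectors of parity $b$. Give the copies that replace $z_i$ the distribution $\alpha^{\otimes n}$ if $z_i=0$, and $\beta^{\otimes n}$ if $z_i=1$. Then $\nu_b$ is admissible and supported on $\Phi=b$. The two parity distributions are equivalent under $\equiv_n$. So (1) gives $\nu_0\equiv_D\nu_1$, where
$$D=nd,\qquad m^3/4\le D\le2^{J+1}m^3.$$

Now choose $m=\lfloor k^{1/4}2^{-c_2(\log\log k)^2}\rfloor$ for a large constant $c_2$. Since $S+mD=m^42^{O(J^2)}$, Lemma 5 applies to every product in the mixtures $\nu_0$ and $\nu_1$. We obtain distributions $\nu'_0\equiv_D\nu'_1$, with $\nu'_b$ supported on $\{\Phi=b,\ |x|\le k\}$.

To define $\mu_b$, draw $x\sim\nu'_b$ and independently choose a uniform set of $x_i$ flaws in each bin $i$. Given $x$, a set with $t_i$ variables in bin $i$ is entirely flawed with probability $\prod_i\binom{x_i}{t_i}/\binom{m^2}{t_i}$. This is a polynomial in $x$ of degree $\sum_it_i$. So $\mu_0$ and $\mu_1$ have the same statistics of order $D-1\ge k^{3/4}/\Lambda(k)$.

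It remains to express $\Phi$ as a theory. Push the negations down to the bins, and translate as follows.

- An AND gate becomes a proposition with one clause. An OR gate becomes a proposition with one clause for each input.
- An unnegated bin becomes a proposition with $m^2$ clauses $\mathtt p\leftarrow\mathtt f_j$, where each primitive $\mathtt f_j$ is false in $E$. The flaw variables are the antecedents $\mathtt f_j$.
- A negated bin becomes a clause $\mathtt p\leftarrow\mathtt q_1,\dots,\mathtt q_{m^2}$ together with clauses $\mathtt q_j\leftarrow\mathtt t_j$, where each primitive $\mathtt t_j$ is true in $E$. The flaw variables are these last $m^2$ clauses.

No other component is ever flawed. The theory is negation-free and tree-structured, and after the deletions it classifies $E$ as $\Phi(x)$. It has $O(Sm^2)=m^62^{O(J^2)}\le k^{3/2}$ components. □

## Appendix B: Proof of the upper bound

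We use one result from the literature. A formula over AND, OR and NOT with $s$ leaves has bounded-error quantum query complexity $O(\sqrt s)$ (Reichardt, 2011). It is therefore within $1/3$ of a polynomial of degree $O(\sqrt s)$ on all Boolean inputs (Beals et al., 2001).

We also use standard error reduction. By Hoeffding's inequality, the polynomial
$$\mathrm{Maj}_n(x)=\sum_{i>n/2}\binom nix^i(1-x)^{n-i}$$
is within $e^{-n/50}$ of 0 on $[0,\frac25]$ and within $e^{-n/50}$ of 1 on $[\frac35,1]$. It maps $[0,1]$ into itself. So if $p$ has error $1/3$, then $\mathrm{Maj}_n((3p+1)/5)$ has error $e^{-n/50}$ and takes values in $[0,1]$.

Let $D(k)$ be the least degree that suffices to approximate every read-once formula within $1/3$ on inputs of weight at most $k$. Monomials in more than $k$ variables vanish on these inputs, so $1\le D(k)\le k$. Put $L=\ln(3k)$ and $\eta=1/(1000k)$.

The next lemma is a simple variant of the extension theorem of Sherstov (2018).

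**Lemma 6.** *For each integer $1\le t\le k$ there are integers $h=O(L^4D(18t)^2)$ and $T\ge t(h+2)$ such that every read-once formula $f$ has a polynomial $\tilde f$ of degree at most $h$ satisfying*

1. *$|\tilde f(y)-f(y)|\le\eta$ when $|y|\le t$;*
2. *$-\eta\le\tilde f(y)\le1$ when $|y|\le\min(T,k)$;*
3. *$|\tilde f(y)|\le(3k)^h$ when $|y|\le k$.*

**Proof:** Take a multilinear $p$ of degree at most $d=O(L\,D(18t))$ that lies in $[0,1]$ and is within $\eta/2$ of $f$ on inputs of weight at most $18t$. By discarding longer monomials we may take $d\le18t$. Lemma 1 with $x^\circ=0$ then gives $|p(y)|\le(3k)^d$ for $|y|\le k$.

Choose an integer $n\ge d$ with $n=O(L^2D(18t))$ and $e^{-n/50}\le(\eta/2)(3k)^{-d}$. Set $h=n^2$ and $T=6tn^2$. The Fejér kernel defines a polynomial $\phi$ of degree $n-1$ by
$$\phi(\sin^2\theta)=\frac{\sin^2n\theta}{n^2\sin^2\theta}=1-\frac2{n^2}\sum_{i,j=1}^n\sin^2\bigl((i-j)\theta\bigr).$$
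These expressions, together with $|\sin j\theta|\le|j\sin\theta|$, show that on $[0,1]$ we have $0\le\phi\le1$ and $1-2n^2x\le\phi(x)\le1/(n^2x)$. Hence $\phi(|y|/T)\ge2/3$ when $|y|\le t$, and $\phi(|y|/T)\le1/3$ when $18t\le|y|\le T$.

Let $\tilde f(y)=p(y)\,\mathrm{Maj}_n(\phi(|y|/T))$. Its degree is at most $d+n(n-1)\le h$. Properties 1 and 2 follow from the bounds above. Property 3 follows from property 2 and Lemma 1, since $h\le T$. □

Bun et al. (2018) used sampling to approximate Surjectivity. In the next lemma the sample also determines how the formula is cut into pieces.

**Lemma 7.** *For integers $1\le t\le k$,*
$$D(k)=O\Bigl(L^5\bigl(k/t+\sqrt{k/t}\;D(18t)^2\bigr)\Bigr).$$

**Proof:** Put $\lambda=10L/t$. If $\lambda\ge1$, the claim follows from $D(k)\le k$. So assume $\lambda<1$, and let $s=\min(k,\lceil20\lambda k\rceil)$. Write the given nonconstant formula $F$ as a binary AND/OR tree with literals at the leaves, ordered from left to right. Identify $y$ with the set of leaves whose variables equal 1.

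*Step 1: regions.* Let $\sigma$ be a nonempty set of at most $s$ leaves. Its *key nodes* are its elements and their pairwise lowest common ancestors. There are fewer than $2s$ of them. For a key node $v$, let $v^+$ be the highest ancestor of $v$, possibly $v$ itself, that has the same elements of $\sigma$ beneath it.

The *region* of $v$ consists of the leaves beneath $v^+$ but not beneath $v$. The regions are disjoint. Each avoids $\sigma$ and is a union of at most two intervals of leaves.

The value at $v^+$ is monotone in the value at $v$. It therefore equals
$$f_{v,0}\vee(f_{v,1}\wedge\text{value at }v),$$
where $f_{v,b}$ is the read-once formula on the region obtained by fixing $v$ to $b$. The root has the form $v^+$, and so does each child of an internal key node. Consequently, for $y\supseteq\sigma$, $F(y)$ is given by a formula $G_\sigma$ with $O(s)$ leaves, applied to the at most $4s$ values $f_{v,b}(y)$. For $\sigma=\emptyset$, use a single region containing all the leaves, with the single formula $F$.

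*Step 2: the polynomial for a fixed sample.* Let $P_\sigma$ be a multilinear polynomial of degree $O(\sqrt s)$ that lies in $[0,1]$ and is within $1/10$ of $G_\sigma$ on Boolean inputs. Obtain $p_\sigma$ by substituting into it the polynomials $\tilde f_{v,b}$ of Lemma 6, each in the variables of its own region. Then $p_\sigma$ has degree $O(h\sqrt s)$.

Multilinear interpolation gives $|P_\sigma(z)|\le\prod_i(|z_i|+|1-z_i|)$ for all real $z$. Also, moving each coordinate of a Boolean point by at most $\eta$ changes $P_\sigma$ by at most $(1+2\eta)^{4s}-1<0.01$. So the following hold for $y\supseteq\sigma$ with $|y|\le k$.

- (a) If every region contains at most $t$ elements of $y$, then $|p_\sigma(y)-F(y)|\le0.11$.
- (b) If exactly $j\ge0$ regions contain more than $T$ elements of $y$, then $|p_\sigma(y)|\le1.01\,(3k)^{(2h+2)j}$.

*Step 3: averaging.* Given $y$, toss $k$ independent coins with heads probability $\lambda$: one for each element of $y$, and $k-|y|$ extra coins. Let $\sigma$ be the set of elements whose coins show heads. Output $p_\sigma(y)$ if there are at most $s$ heads in all, and output 0 otherwise. The expected output is
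$$p(y)=\sum_{|\sigma|\le s}p_\sigma(y)\prod_{i\in\sigma}y_i\sum_{j=0}^{s-|\sigma|}\binom{k-|y|}j\lambda^{|\sigma|+j}(1-\lambda)^{k-|\sigma|-j}.$$
This is a polynomial in $y$ of degree at most $s+O(h\sqrt s)$, which is within the claimed bound.

*Step 4: the error.* By Markov's inequality, there are more than $s$ heads with probability at most $1/20$. This event contributes at most $0.05$ to the error.

A *run* is a set of consecutive elements of $y$ in the leaf order. There are at most $k$ runs of any given length. A region with more than $t$ elements of $y$ contains an unsampled run of length $\lceil t/2\rceil$. Such a run exists with probability at most $ke^{-\lambda t/2}\le3^{-5}$. By (b), the outcomes in which some region has more than $t$ elements, but none has more than $T$, contribute less than $0.01$.

If $j\ge1$ regions have more than $T$ elements, there are $j$ disjoint unsampled runs of length $\lceil T/2\rceil$. This has probability at most
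$$\bigl(ke^{-\lambda T/2}\bigr)^j\le(3k)^{(1-5(h+2))j}.$$
By (b), these outcomes contribute at most $3\sum_{j\ge1}(3k)^{-7j}<0.01$.

All other outcomes fall under (a). Hence $|p(y)-F(y)|\le0.18<1/3$. □

**Proof of Theorem 2:** For real $x\ge1$, let $R(x)=\max_{1\le j\le x}D(j)/j^{3/4}$, so that $1\le R(x)\le x^{1/4}$. For large $k$, put $R_0=R(\sqrt k)$ and $t=\lfloor k^{1/4}/R_0\rfloor$. Then $t\ge1$ and $18t\le\sqrt k$, so $D(18t)\le R_0(18t)^{3/4}$. The two terms in Lemma 7 satisfy
$$k/t=O(k^{3/4}R_0),\qquad\sqrt{k/t}\;D(18t)^2=O(\sqrt k\,t\,R_0^2)=O(k^{3/4}R_0).$$
Since $R$ is nondecreasing, it follows that $R(k)=O(\log^5k)\,R(\sqrt k)$. After $O(\log\log k)$ iterations the argument of $R$ is bounded. Therefore $R(k)=2^{O((\log\log k)^2)}$. Reducing the error from $1/3$ to $\delta$ multiplies the degree by $O(\log(1/\delta))$. □

## References

Aaronson, S., Ben-David, S., Kothari, R., Rao, S., & Tal, A. (2021). Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:2010.12629.

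Argamon-Engelson, S., Koppel, M., & Walters, H. (2000). Maximizing theory accuracy through selective reinterpretation. *Machine Learning, 41*, 123–152.

Beals, R., Buhrman, H., Cleve, R., Mosca, M., & de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM, 48*, 778–797.

Bogdanov, A., Ishai, Y., Viola, E., & Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In *Proceedings of CRYPTO*.

Bun, M., Kothari, R., & Thaler, J. (2018). The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *Proceedings of the ACM Symposium on Theory of Computing*.

Bun, M. & Thaler, J. (2017). A nearly optimal lower bound on the approximate degree of AC⁰. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Bun, M. & Thaler, J. (2019). The large-error approximate degree of AC⁰. In *Proceedings of APPROX/RANDOM*.

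Koppel, M., Feldman, R., & Segre, A. (1994a). Bias-driven revision of logical domain theories. *Journal of Artificial Intelligence Research, 1*, 159–208.

Koppel, M., Feldman, R., & Segre, A. (1994b). Getting the most from a flawed theory. In *Proceedings of the International Conference on Machine Learning* (pp. 139–147).

Ourston, D. & Mooney, R. (1994). Theory refinement combining analytic and empirical methods. *Artificial Intelligence, 66*, 273–309.

Reichardt, B. W. (2011). Reflections for quantum query algorithms. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Sherstov, A. A. (2014). Breaking the Minsky–Papert barrier for constant-depth circuits. In *Proceedings of the ACM Symposium on Theory of Computing*.

Sherstov, A. A. (2015). The power of asymmetry in constant-depth circuits. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Sherstov, A. A. (2018). Algorithmic polynomials. In *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:1801.04607.

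Sherstov, A. A. & Wu, P. (2019). Near-optimal lower bounds on the threshold degree and sign-rank of AC⁰. In *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:1901.00988.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
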